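# A Short Proof of the Hierarchy Theorem for k-wise Dependent Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conitzer, Sandholm and Santi arranged the valuations on $m$ items in a hierarchy $\mathbf{G_1}\subset\cdots\subset\mathbf{G_m}$. They showed that allocation is NP-hard from the second level on, and that elicitation by value queries is easy at every constant level but hard once the level grows with $m$. We give a short proof of this theorem. It keeps the strongest form of the allocation result, in which every bidder values just two adjacent edges of weight 1. The main simplification is to draw the common endpoint of the two edges from a small reserved set of items. Counting these items replaces the case analysis and the averaging argument of the original reduction. For elicitation, we apply a known dimension count to a single linear bidder. This gives the exact number of queries at every level, even if the auctioneer only wants an optimal allocation.

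## 1 Introduction

**Background.** In a combinatorial auction, the value of a bundle can differ from the sum of the values of its items. Conitzer, Sandholm and Santi [2] studied the class $\mathbf{G_k}$ of valuations in which at most $k$ items interact at a time. Their main theorem [2, Theorem 13] locates the levels at which allocation and elicitation become hard. It collects Theorems 6, 8, 11 and 12 of that paper, and we prove all five statements.

Chevaleyre, Endriss, Estivie and Maudet [1] obtained similar NP-hardness results for the same classes, which they call $k$-additive. Shioura and Suzuki [7] related allocation in $\mathbf{G_2}$ to graph cut problems. When a bidder may value arbitrarily many edges, NP-hardness has very short proofs, since the cut function of a graph is itself in $\mathbf{G_2}$. For bidders restricted to two adjacent unit edges, the only earlier proof we know is the one in [2].

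On the elicitation side, the closest work besides [2] is by Eskenazis, Ivanisvili and Streck [3, Theorem 10]. They use a dimension count to determine how many queries are needed to learn a bounded polynomial of given degree on the hypercube exactly.

**Motivation.** Most of the work in the original proof goes into its two hardness arguments.

The first is a reduction from exact cover by 3-sets. It bounds each bidder's value per item received by $2/3$, treating one, two, and three or more items separately. It then determines when equality holds, and carries this condition through a weighted sum over the winners. These steps are there to exclude allocations that partly satisfy many bidders. We build instances in which there cannot be many bidders of positive value, so none of the steps is needed.

The second argument isolates one level of the hypercube, reveals the other levels to the auctioneer, and considers queries below, at and above the chosen level. Counting the unknowns of all levels together removes these distinctions. It also covers every growth rate $g(m)\to\infty$ directly, whereas the single-level count $\binom{m}{g(m)}$ is only 1 when $g(m)=m$.

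**Summary of results.** The proof consists of a recurrence (Proposition 1), a count of items (Theorem 1), and a count of equations (Theorem 2). Apart from elementary linear algebra, it uses only the NP-completeness of 3-dimensional matching [4]. This is a special case of the exact cover problem used in [2].

The new simplification is the count of items. The recurrence is classical Möbius inversion [6] and also appears in [2]. The count of equations is shorter than the argument in [2], but it is the method of [3] adapted to non-negative functions, and we do not claim to have simplified that method.

**Remark.** As in [2], elicitation means exact recovery of the valuation by value queries. The elicitor is deterministic and may be adaptive, and we count its queries in the worst case. All proofs are in the Appendix.

## 2 k-wise dependent valuations

Let $I$ be a set of $m$ items. A *valuation* is a function $v:2^I\to\mathbb{R}_{\ge0}$ with $v(\emptyset)=0$. It is *monotone* if adding an item never lowers the value. A *value query* names a bundle $S$ and returns $v(S)$.

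**Proposition 1** *For every $f:2^I\to\mathbb{R}$ with $f(\emptyset)=0$, there are unique real weights $w(T)$, one for each non-empty bundle $T$, such that*

$$f(S)=\sum_{\emptyset\ne T\subseteq S}w(T)\qquad\text{for all } S\subseteq I. \tag{1}$$

*The weights of the bundles of size at most $k$ can be computed from the values of those bundles.*

For $k\ge1$, the class $\mathbf{G_k}$ consists of the valuations whose weights vanish on all bundles of more than $k$ items. Weights may be negative. A valuation in $\mathbf{G_2}$ is thus described by a graph on $I$ with weighted nodes and edges.

## 3 Allocation with two edges per bidder

An *allocation* gives the bidders pairwise disjoint bundles, and its *welfare* is the sum of their values for these bundles. An allocation of maximum welfare is *optimal*. In computational statements, each valuation is given by the list of its non-zero weights, which are rational.

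**Theorem 1** *Finding an optimal allocation is NP-hard, even if each bidder has weight 1 on two adjacent edges and weight 0 everywhere else, including on all single items.*

We reduce from 3-DIMENSIONAL MATCHING, which Karp [4] proved NP-complete. An instance consists of disjoint sets $X,Y,Z$, each of size $q$, and a set of triples $M\subseteq X\times Y\times Z$. The question is whether $M$ contains $q$ pairwise disjoint triples.

## 4 Learning $\mathbf{G_k}$ valuations

The number of weights that describe a valuation in $\mathbf{G_k}$ is

$$D_k=\sum_{j=1}^{k}\binom{m}{j}.$$

**Theorem 2** *For every $k\ge1$, eliciting a valuation in $\mathbf{G_k}$ takes exactly $D_k$ value queries in the worst case. This remains true if the valuation is known to be monotone.*

An auctioneer might hope to allocate optimally without learning the valuations in full. The following corollary, which is not needed for the hierarchy theorem, shows that this saves no queries in the worst case. Its proof starts from bidders for whom all allocations of the whole of $I$ tie, an idea used by Nisan and Segal [5].

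**Corollary 1** *Suppose that a deterministic algorithm uses value queries to find an optimal allocation for any $n\ge2$ bidders with monotone valuations in $\mathbf{G_k}$. Then on some input it asks every bidder at least $D_k$ queries.*

## 5 The hierarchy theorem

We can now state the theorem of Conitzer, Sandholm and Santi, with the two-edge restriction and the exact query counts included.

**Theorem 3** *The classes $\mathbf{G_k}$ have the following properties.*

*(a) The inclusions $\mathbf{G_1}\subset\mathbf{G_2}\subset\cdots\subset\mathbf{G_m}$ are strict. Every valuation belongs to $\mathbf{G_m}$ and has a unique representation by weights.*

*(b) Valuations in $\mathbf{G_1}$ are linear. They can be elicited with $m$ queries and allocated optimally in polynomial time.*

*(c) For every constant $k\ge2$, valuations in $\mathbf{G_k}$ can be elicited with $D_k=O(m^k)$ queries. Optimal allocation is NP-hard, even under the restriction of Theorem 1.*

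*(d) If $g(m)\to\infty$, then eliciting valuations in $\mathbf{G_{g(m)}}$ requires $D_{g(m)}$ value queries, which is super-polynomial in $m$. Optimal allocation is again NP-hard.*

## References

1. Y. Chevaleyre, U. Endriss, S. Estivie, N. Maudet, "Multiagent Resource Allocation in $k$-additive Domains: Preference Representation and Complexity", *Annals of Operations Research*, Vol. 163, n. 1, pp. 49–62, 2008.
2. V. Conitzer, T. Sandholm, P. Santi, "Combinatorial Auctions with $k$-wise Dependent Valuations", extended abstract. A version appears in *Proc. National Conference on Artificial Intelligence (AAAI)*, 2005. Theorem numbers refer to the extended abstract.
3. A. Eskenazis, P. Ivanisvili, L. Streck, "Low-Degree Learning and the Metric Entropy of Polynomials", *Discrete Analysis*, 2023:17.
4. R.M. Karp, "Reducibility among Combinatorial Problems", in *Complexity of Computer Computations*, Plenum Press, pp. 85–103, 1972.
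5. N. Nisan, I. Segal, "The Communication Requirements of Efficient Allocations and Supporting Prices", *Journal of Economic Theory*, Vol. 129, pp. 192–224, 2006.
6. G.-C. Rota, "On the Foundations of Combinatorial Theory I. Theory of Möbius Functions", *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, Vol. 2, pp. 340–368, 1964.
7. A. Shioura, S. Suzuki, "Algorithms for Optimal Allocation Problem in Combinatorial Auction with Quadratic Utility Functions", *IPSJ SIG Technical Report*, 2011.

## A Appendix: Proofs

**Proof of Proposition 1.** For non-empty $S$, equation (1) is equivalent to

$$w(S)=f(S)-\sum_{\emptyset\ne T\subsetneq S}w(T).$$

Taken in order of increasing $|S|$, these equations define each $w(S)$ uniquely, from the values of $f$ on subsets of $S$. ∎

**Proof of Theorem 1.** Given an instance of 3-DIMENSIONAL MATCHING, let the items be $X\cup Y\cup Z$. For each triple $(x,y,z)\in M$, create a bidder with weight 1 on the edges $xy$ and $yz$, and weight 0 elsewhere.

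A bidder with no item of $Y$ has value 0, so at most $q$ bidders have positive value. Each has value at most 2, with equality exactly when it receives all three items of its triple. Hence welfare $2q$ can be reached if and only if $M$ contains $q$ pairwise disjoint triples. ∎

**Proof of Theorem 2.** By Proposition 1, it suffices to query the $D_k$ non-empty bundles of size at most $k$.

For the lower bound, run an elicitor on the linear valuation $u(S)=|S|$, and suppose that it stops after fewer than $D_k$ queries. Let $h$ be a function of the form (1), with unknown weights on the bundles of size at most $k$ and weight 0 elsewhere. Require $h(Q)=0$ for every queried bundle $Q$. This homogeneous linear system has fewer equations than unknowns, so it has a non-zero solution. By uniqueness of weights, the resulting function $h$ is non-zero.

Scale $h$ so that $|h(S)|\le\frac12$ for all $S$. Adding an item raises $u$ by 1 and lowers $h$ by at most 1, so $u+h$ is monotone. It vanishes on $\emptyset$, and is therefore a valuation in $\mathbf{G_k}$. It differs from $u$ but gives the same answer to each successive query, so the elicitor fails on one of the two. ∎

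**Proof of Corollary 1.** Give every bidder the valuation $u$. Suppose that some bidder is asked fewer than $D_k$ queries, and let $A$ be the bundle it receives. Construct $h$ from that bidder's queries as above. Since $h(\emptyset)=0$ and $h\ne0$, some bundle $B$ has $h(B)\ne h(A)$. Replacing $h$ by $-h$ if necessary, we may assume $h(B)>h(A)$.

Now change this bidder's valuation to $u+h$. The algorithm runs as before and obtains welfare at most $m+h(A)$. Giving $B$ to this bidder and $I\setminus B$ to another yields the larger welfare $m+h(B)$, a contradiction. ∎

**Proof of Theorem 3.**

(a) The inclusions hold by definition, and Proposition 1 gives every valuation a unique representation. By this uniqueness, the valuation with weight 1 on a single bundle of size $k+1$, and weight 0 elsewhere, lies in $\mathbf{G_{k+1}}\setminus\mathbf{G_k}$.

(b) For $k=1$, equation (1) reads $v(S)=\sum_{a\in S}v(\{a\})$. Query the $m$ singletons, and give each item to a bidder who values it most.

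(c) Apply Theorems 1 and 2, noting that $\mathbf{G_2}\subseteq\mathbf{G_k}$.

(d) Fix a positive integer $c$. For all large $m$ we have $g(m)\ge c+1$, and so

$$D_{g(m)}\ge\binom{m}{c+1}>m^c.$$

Theorem 2 now gives the claim on elicitation. Also, $\mathbf{G_2}\subseteq\mathbf{G_{g(m)}}$ for all large $m$. The reduction of Theorem 1 therefore applies to all but finitely many matching instances, and those can be decided directly. ∎
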